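\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\tv}{\boldsymbol\theta}
\newcommand{\sv}{\boldsymbol\sigma^2}
\newcommand{\cv}{\boldsymbol c}
\newcommand{\dv}{\boldsymbol\Delta}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\KO}{\mathrm{Knockout}}

\title{The Minimax Economics of Selection with Many Alternatives\\ and Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An economics of selection (EoS) procedure is judged by its expected sampling cost plus the expected opportunity cost of its selection. We determine the minimax value of this total, over all sequential procedures, when there are many Gaussian alternatives. If alternative $i$ has sampling cost $c_i$ and variance $\sigma_i^2$, the value is asymptotic to $\kappa(\sum_i c_i\sigma_i^2)^{1/3}$, provided that no term dominates the sum and that single observations are cheap. The universal constant $\kappa$ is the value of a search game for Brownian motion, and $1.2603<\kappa<1.275$. It is attained, to any accuracy, by procedures that know neither the variances nor any bound on them. Slippage configurations are not least favorable: their constant is exactly $2^{1/3}<\kappa$. Every fixed-budget procedure has a constant of at least $3(4e)^{-1/3}>1.354$, however its budget is chosen and allocated. Thus EoS differs from the fixed-budget class in its first-order optimal value.

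\medskip\noindent\textbf{Keywords:} ranking and selection; best arm identification; expected opportunity cost; minimax procedures; unknown variances
\end{abstract}

\section{Introduction}

Ranking and selection (R\&S) uses noisy observations to choose, from $k$ alternatives, one with a large mean. Fixed-precision procedures constrain the quality of the choice, and fixed-budget procedures constrain the sampling effort. Economics of selection (EoS) procedures put both on one monetary scale and minimize the sum. Most of their theory is Bayesian (Chernoff 1961, Chick and Gans 2009, Chick and Frazier 2012).

Chick, Li, and Hong (2026) argue that EoS is a third class of procedures, and they pose its frequentist version with unequal sampling costs and unknown variances. They solve the one-stage problem for two alternatives. For general $k$ they tune a two-stage procedure, find that its worst-case total cost is infinite when the variances are unrestricted, and therefore impose variance caps. They also give a sequential heuristic, which sometimes stops too early. Their work raises four questions. What is the smallest worst-case total cost of a sequential procedure? Which configurations force that cost? What is lost by not knowing the variances? And can a well-tuned fixed-budget procedure do just as well?

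Exact minimax solutions are known for two alternatives (Maurice 1957, DeGroot 1960, Adusumilli 2022). For general $k$, a common cost $c$ and a known common variance bound $\sigma^2$, Harding and Kandasamy (2025) obtain the order $(kc\sigma^2)^{1/3}$ up to a factor $\log k$. That factor can be removed by tuning a rate-optimal fixed-budget algorithm (Zhao et al.\ 2023). Rate-optimal fixed-precision procedures are also available (Even-Dar et al.\ 2006, Zhong and Hong 2022, Zhou and Tian 2022). Rates cannot settle the four questions, because the competing classes of procedures share the same rate. The sharp results we know for large $k$ concern other criteria and restricted classes of procedures. Hassidim et al.\ (2020) find the leading constant for fixed-precision elimination algorithms. Li et al.\ (2025) use boundary crossing to analyze greedy procedures, for which they show that the slippage configuration is asymptotically least favorable.

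We answer all four questions for many alternatives. We prove that the EoS problem converges to a game in which a player buys nested stopping times for Brownian motion in order to find finitely many hidden prizes. Every procedure gives a strategy for the game, and every strategy gives a procedure that needs no variance information.

Section~\ref{sec:model} defines the game and states the main result. Section~\ref{sec:game} bounds the value of the game. Section~\ref{sec:lower} turns procedures into strategies, and Section~\ref{sec:upper} turns strategies into procedures. Section~\ref{sec:discuss} discusses implications and limitations. The proofs are in Appendix~\ref{app}.

\section{The Frequentist EoS Problem and Its Minimax Value}\label{sec:model}

\subsection{Worst-Case Expected Total Cost}

There are $k\ge2$ alternatives. Observations from alternative $i$ are $\mathrm{Normal}(\theta_i,\sigma_i^2)$, with $\sigma_i>0$, and each has a known cost $c_i>0$. All observations are independent. A policy $\pi$ samples sequentially, may randomize, and stops almost surely. It takes $N_i$ observations from alternative $i$ and selects alternative $D$. Its expected total cost is
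\[
R(\pi,\tv,\sv)=\underbrace{\textstyle\sum_i c_i\E[N_i]}_{\text{sampling cost}}
+\underbrace{\E[\max\nolimits_j\theta_j-\theta_D]}_{\text{expected opportunity cost (EOC)}} .
\]
Our benchmark is the minimax value for a decision maker who is told the variances,
\[
V(\cv,\sv)=\inf_\pi\ \sup_{\tv\in\mathbb R^k}R(\pi,\tv,\sv).
\]
We do not cap the variances. Instead we ask one policy to match $V(\cv,\sv)$ simultaneously for the different values of $\sv$. Write
\[
W=\sum_i c_i\sigma_i^2,\qquad p_i=\frac{c_i\sigma_i^2}{W},\qquad \rho=\max_i p_i,\qquad c_+=\sum_i c_i .
\]
The \emph{many-alternatives regime} is $\rho\to0$ and $c_+/W^{1/3}\to0$. With a common cost and variance, this means $k\to\infty$ and $kc/\sigma\to0$.

\subsection{A Screening Game}

The game has the following motivation. In units of $W^{1/3}$, the observations from alternative $i$ are increments of a Brownian motion that costs $p_i$ per unit time to watch. Suppose that all but a few of the drifts are zero. Watching every path until a stopping time $\tau$ then costs about the mean of $\tau$ under zero drift, and it exposes the few paths that never stop.

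Under $\Pp_x$, let $X$ be a Brownian motion with $X_0=0$, drift $x$ and unit variance, and let $U$ be an independent uniform variable on $(0,1)$. A \emph{screen} is a stopping time $\tau\in[0,\infty]$ for the filtration generated by $U$ and $X$, with finite \emph{price} $t(\tau)=\E_0[\tau]$. A path \emph{passes} the screen if $\tau=\infty$. Write $f(\tau,x)=\Pp_x(\tau=\infty)$.

Nature hides a finite, possibly empty, list $\dv=(\Delta_1,\dots,\Delta_r)$ of positive \emph{prizes}. Prize $j$ has its own independent copy of $(X,U)$, with drift $\Delta_j$. A \emph{plan} applies a bounded number of screens $0=\tau_0\le\tau_1\le\tau_2\le\cdots$. After each screen it learns the values of the prizes that have passed, and on that basis it stops or chooses the next screen. Its price is that of its last screen. Its \emph{regret} is the largest prize minus the largest prize that passed, with $\max\emptyset=0$. Its \emph{loss} on $\dv$ is its expected price plus its expected regret. A \emph{mixed plan} is a finite mixture of plans. Define
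\begin{equation}\label{eq:kappa}
\kappa=\sup_Q\ \inf_{\text{plans}}\ \sum_{\dv}Q(\dv)\,\mathrm{loss}(\dv),
\end{equation}
where $Q$ ranges over finitely supported distributions on lists.

\subsection{Main Result}

\begin{theorem}[Minimax EoS value]\label{thm:main}
For every $\eta>0$ there are a constant $C_\eta$ and a policy $\pi_\eta$, whose only inputs are $\eta$, $k$ and $\cv$, such that for all $k\ge2$, $\cv$ and $\sv$,
\[
(\kappa-\eta-C_\eta\rho)\,W^{1/3}\ \le\ V(\cv,\sv)\ \le\ \sup_{\tv}R(\pi_\eta,\tv,\sv)\ \le\ (\kappa+\eta+C_\eta\rho)\,W^{1/3}+C_\eta c_+ .
\]
In particular, $V(\cv,\sv)/W^{1/3}\to\kappa$ in the many-alternatives regime. Moreover,
\[
2^{1/3}<1.2603<\kappa<1.275 .
\]
\end{theorem}

Thus unknown variances cost nothing to first order, and the costs and variances matter only through $W$. The remaining two questions have the following answers. A \emph{slippage configuration} is one in which all alternatives other than the best have the same mean; the gap is arbitrary and unknown.

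\begin{corollary}[Slippage configurations and fixed budgets]\label{cor:main}
In the many-alternatives regime:
\begin{enumerate}
\item[(i)] The minimax total cost over slippage configurations is $(2^{1/3}+o(1))W^{1/3}$. These configurations are therefore not least favorable.
\item[(ii)] For every policy, even one that knows $\sv$,
\[
\sup_{\tv}\,(\text{sampling cost})+\sup_{\tv}\,\mathrm{EOC}\ \ge\ \big(3(4e)^{-1/3}-o(1)\big)W^{1/3}.
\]
\item[(iii)] If a policy always spends a preset budget, up to the cost of one observation, then its worst-case total cost is at least $(1.06-o(1))\,V(\cv,\sv)$.
\end{enumerate}
\end{corollary}

The fixed-precision and fixed-budget formulations each grade a policy by the two suprema in (ii). Neither can therefore certify the optimal total cost, whatever target or budget is chosen.

\section{Plans for the Screening Game}\label{sec:game}

A \emph{linear step} with slope $b>0$ and price $s\ge0$ replaces a screen $\tau$ by
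\[
\tau'=\inf\{t\ge\tau:\ X_t-X_\tau\le b(t-\tau)-bs\}.
\]
This is a one-sided sequential probability ratio test. Such boundaries are classical in the search for one signal among many channels (Posner and Rumsey 1966, Zigangirov 1966).

\begin{lemma}[Price and power of a screen]\label{lem:screen}
For every screen and every $x>0$, $1-f(\tau,x)\ge e^{-x^2t(\tau)/2}$. A linear step adds $s$ to the price and multiplies $1-f(\tau,x)$ by $e^{-2b(x-b)_+s}$.
\end{lemma}

For the rest of this section, values, prices and losses are in units of $2^{1/3}$. The bound of the lemma becomes $e^{-x^2t}$. A linear step with slope $2^{1/3}\beta/2$, which we call a \emph{$\beta$-step}, has multiplier $e^{-\beta(2x-\beta)_+s}$.

\subsection{One Prize}

\textbf{Plan One.} Apply $1$-steps of equal small price until a prize passes or the total price reaches $\ell=\log(3/2)$. Then stop.

\begin{proposition}[Value with one prize]\label{prop:one}
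Every plan has loss at least $1$ on the list $(1)$. As the step price tends to zero, the limiting loss of Plan One is at most $1$ on every list with at most one prize.
\end{proposition}

At the least favorable value $1$, Plan One finds the prize with probability only $1/3$.

\subsection{Several Prizes}

A plan that is optimal against one prize stops as soon as it finds the value $1$. Nature can exploit this by hiding many prizes of that value as decoys, together with a larger prize. An early discovery should therefore be followed by a short search for something much better.

\medskip\noindent\textbf{Plan Two.} Follow Plan One. If the first pass occurs at total price $s$, and the best value passing is $z$, apply one $2$-step of price $(a(z)-s)_+/2$ before stopping. Here $a(z)=0.28$ for $z<7/8$ and $a(z)=0.215$ for $z\ge7/8$.

\begin{proposition}[Decoys raise the value]\label{prop:two}
Let $Q$ put mass $936/937$ on the list $(1)$ and mass $1/937$ on the list with eighteen $1$'s and one $3$. Every plan has $Q$-average loss at least $1+1/2811$. As the step price tends to zero, the limiting loss of Plan Two is at most $1.0116$ on every list.
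\end{proposition}

\section{A Lower Bound for All Sequential Procedures}\label{sec:lower}

To \emph{plant} a list $\dv$, draw $I_1,\dots,I_r$ independently from $(p_i)$ and condition on their being distinct. Set $\theta_{I_j}=W^{1/3}\Delta_j$, and set all other means to zero.

\begin{proposition}[From procedures to plans]\label{prop:lower}
Let $\CC$ be a finite family of lists and let $\eta>0$. There is $\rho_0>0$ with the following property. If $\rho\le\rho_0$, then for every policy there is a mixed plan such that, on each $\dv\in\CC$,
\[
\E[\text{price}]\le(1+\eta)\,\frac{\text{sampling cost}}{W^{1/3}}+\eta,
\qquad
\E[\text{regret}]\le\frac{\mathrm{EOC}}{W^{1/3}}+\eta .
\]
The sampling cost and EOC are those of the policy, averaged over the planting of $\dv$.
\end{proposition}

The plan runs the policy on artificial data with zero means. For each partial sample path, it records how often the policy chose to keep sampling after seeing that path. These frequencies define its screens.

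\section{Sequential EoS Procedures with Unknown Variances}\label{sec:upper}

Three things separate a real problem from the game: the variances are unknown, the inferior means are unequal, and arbitrarily many alternatives may be good. We treat these in turn. Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Estimation and a Knockout Procedure}

We use the two-stage estimator of Stein (1945), in the weighted form used by Dudewicz and Dalal (1975). To compute $\Est_\nu(i,s)$, with $\nu\ge4$, take $\nu+1$ observations from alternative $i$ and find their sample variance $S^2$. Take $\lceil S^2/s^2\rceil+1$ more. Return a linear combination of these later observations whose weights have sum $1$ and sum of squares $s^2/S^2$. Given $S^2$, the result is $\mathrm{Normal}(\theta_i,\sigma_i^2s^2/S^2)$. Hence
\begin{equation}\label{eq:stein}
\Est_\nu(i,s)\sim\theta_i+sT_\nu,\qquad \E[T_\nu^2]\le2,\qquad \E[\text{cost}]\le c_i\sigma_i^2/s^2+(\nu+3)c_i,
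\end{equation}
where $T_\nu$ is Student's $t$ with $\nu$ degrees of freedom. Every call uses fresh observations.

The next procedure combines knockout tournaments (Zhong and Hong 2022) with grouping by variance (Lu et al.\ 2021, Zhou and Tian 2022).

\medskip\noindent\textbf{Procedure $\KO(A,\varepsilon)$:}
\begin{enumerate}
\item \textbf{Seeding.} Compute $S_i^2$ from five observations of each $i\in A$. Rank $A$ in decreasing order of $\hat w_i=c_i(S_i^2/\varepsilon^2+1)$. Bracket $j\ge0$ holds the ranks $2^j,\dots,2^{j+1}-1$.
\item \textbf{Rounds.} Bracket $j$ has rounds $n=0,\dots,j$. In round $n$, estimate each survivor by $\Est_4(i,s_n)$, where $s_n=2^{-n/8}\varepsilon/60$. If $n<j$, pair the survivors and drop the lower of each pair. An unpaired survivor advances.
\item \textbf{Selection.} Return the bracket winner whose last estimate is largest.
\end{enumerate}

\begin{lemma}[Knockout]\label{lem:ko}
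The output $D$ satisfies $\E[(\max_{i\in A}\theta_i-\theta_D)^2]\le\varepsilon^2$. The expected cost is at most $C\sum_{i\in A}c_i(\sigma_i^2/\varepsilon^2+1)$.
\end{lemma}

This already gives the right order for every problem, including those with small $k$.

\begin{corollary}[Order of the minimax value]\label{cor:order}
One policy $\pi$ that does not use $\sv$ satisfies, for all $k\ge2$, $\cv$ and $\sv$,
\[
\max\{W^{1/3}/4,\ c_+\}\le V(\cv,\sv)\le\sup_{\tv}R(\pi,\tv,\sv)\le C(W^{1/3}+c_+).
\]
\end{corollary}

\subsection{Monotone Screens}

The price of a screen is its cost at drift zero. At a negative drift it might cost more. We now show that this can be avoided, simultaneously for all the screens of a plan.

Under $\Pp_x$, let $Z(1),\dots,Z(m)$ be a random walk with $\mathrm{Normal}(hx,h)$ steps. A \emph{nested family} assigns a possibly randomized stopping time $\tau_v\in\{0,\dots,m\}$ to each node $v$ of a finite rooted tree, with $\tau_v\le\tau_{v'}$ whenever $v'$ is a child of $v$. The family is \emph{monotone} if each $\tau_v$ is nonrandomized and nondecreasing in each of $Z(1),\dots,Z(m)$.

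\begin{lemma}[Monotone families suffice]\label{lem:mono}
Let $\DD\subset(0,\infty)$ be finite. For every nested family $(\tau_v)$ there is a finite mixture $(\tau'_v)$ of monotone nested families such that, for all $v$ and all $\Delta\in\DD$,
\[
\E_0[\tau'_v]\le\E_0[\tau_v],\qquad \Pp_\Delta(\tau_v'=m)\ge\Pp_\Delta(\tau_v=m).
\]
\end{lemma}

\subsection{An Asymptotically Minimax Procedure}

We limit the number of good alternatives by first solving the problem on a small random subset, an idea also used by Hassidim et al.\ (2020). Few alternatives beat the winner of that subset, and they play the role of the prizes.

Fix $\eta\in(0,1)$. Let $r=\lceil4\eta^{-7}\log(1/\eta)\rceil$, and let $\DD$ be the set of multiples of $\eta$ in $(0,\eta^{-5/2}]$. Let $\CC_\eta$ be the family of lists with at most $r$ entries, all in $\DD$. Take any mixed plan. On $\CC_\eta$, each of its components is a finite tree with a screen $\tau_v$ at each node and the screen $0$ at the root. Let $N$ be the total number of nodes, and set $h=\eta$ and $\varepsilon=\eta^3/\sqrt{Nr}$. Choose an integer $m$, with $L=mh$, then $s>0$, and then $\nu\ge4$, so that
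\begin{gather}
Nr\,\varepsilon^{-2}\textstyle\sum_v(t(\tau_v)+h)/L\le\eta,\label{eq:L}\\
2(Nr+r+1)s^2\le\eta^6,\qquad rs\sqrt{2L}\le\eta^4,\label{eq:s}\\
\zeta\le\min\{\eta^4/r,\ \eta/L,\ \eta\varepsilon^2/(Nr)\},\qquad \E\max\{\chi^2_\nu/\nu,\ \nu/\chi^2_\nu\}\le1+\eta.\label{eq:nu}
\end{gather}
Here $\zeta$ is the total variation distance between $m$ independent copies of $T_\nu$ and $m$ independent standard normals.

The times $\min\{m,\lceil\tau_v/h\rceil\}$ form a nested family for the walk $Z(n)=X_{nh}$, because the Brownian bridges between grid points are independent of the walk and do not depend on the drift. Apply Lemma~\ref{lem:mono} to each tree, and put $\gamma_v(x)=\Pp_x(\tau'_v=m)$. By monotonicity,
\begin{equation}\label{eq:mono}
h\,\E_x[\tau'_v]\le t(\tau_v)+h\quad(x\le0),\qquad \gamma_v(x)\ge f(\tau_v,\Delta)\quad(x\ge\Delta,\ \Delta\in\DD).
\end{equation}

\noindent\textbf{Procedure EoS-Screen:}
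\begin{enumerate}
\item \textbf{Scale.} Compute $\widehat W=\sum_ic_iS_i^2$ from $\nu+1$ observations of each alternative. From now on, express observations and costs in units of $\widehat W^{1/3}$.
\item \textbf{Reference.} Let $i_1=\KO(\{1,\dots,k\},\eta^{-1/2})$. Let $A$ contain $i_1$ and, independently with probability $\eta^7$, each other alternative. Let $i_0=\KO(A,\eta^3)$ and $\mu=\Est_\nu(i_0,s)+2\eta$. Call $i_0$ \emph{measured}, with $\hat x_{i_0}=-2\eta$.
\item \textbf{Search.} Draw a component of the mixed plan and start at its root. Each alternative $i$ draws its own monotone family from the mixture $(\tau'_v)$. It has a walk $Z_i$ whose steps are $h(\Est_\nu(i,h^{-1/2})-\mu)$. At node $v$:
\begin{enumerate}
\item Extend each $Z_i$ to step $\tau'_v$. \emph{Flag} $i$ if $\tau'_v=m$.
\item Repeat $r$ times, as long as some flagged alternative is unmeasured: apply $\KO(\cdot,\varepsilon)$ to the flagged unmeasured alternatives, and measure the winner $i$ by $\hat x_i=\Est_\nu(i,s)-\mu$.
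\item For each newly measured $i$, round $\hat x_i-\eta$ down to a multiple $\Delta_i$ of $\eta$. If $\Delta_i\in\DD$, give $i$ a \emph{ticket} drawn uniformly from $(\gamma_{u^-}(\hat x_i),\gamma_u(\hat x_i)]$. Here $u$ is the node at which $i$ was first flagged, and $u^-$ is its parent.
\item Report to the plan, as having passed, the values $\Delta_i$ whose tickets are at most $f(\tau_v,\Delta_i)$. Move to the node that the plan prescribes.
\end{enumerate}
\item \textbf{Stopping rule.} Stop if the plan stops or the reports leave its tree. \emph{Abort} if the next observation would take the spending in Step~3 above $\eta^{-3}$.
\item \textbf{Selection rule.} After an abort, select $i_0$. Otherwise select the measured alternative with the largest $\hat x_i$.
\end{enumerate}

Monotone screens find prizes earlier than the plan expects. The tickets delay the reports by the amount needed to restore the probabilities of the game.

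\begin{proposition}[From plans to procedures]\label{prop:upper}
Suppose the mixed plan has loss at most $\lambda\le3$ on every list in $\CC_\eta$. Then, for all $k,\cv,\tv,\sv$, the expected total cost of EoS-Screen is at most
\[
(\lambda+C\eta+C'\rho)\,W^{1/3}+C'c_+,
\]
where $C'$ depends only on $\eta$ and the mixed plan. For slippage configurations, the hypothesis is needed only for lists with at most one prize.
\end{proposition}

With Plan Two this gives a procedure whose leading constant is within $1.2\%$ of $\kappa$.

\section{Discussion}\label{sec:discuss}

The results support the view of Chick et al.\ (2026) that EoS is a separate class. Sampling costs are highest when there is nothing to find, and then there is no opportunity cost. An EoS procedure benefits from the fact that the two worst cases occur at different configurations. A procedure that exhausts a fixed budget cannot. The results also show that variance caps are unnecessary once performance is measured against the known-variance value.

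The game suggests a lesson for stopping rules. Finding a good alternative quickly is evidence that there are several, and so it is a reason to look briefly for a much better one. A rule tuned only on slippage configurations has no reason to do this.

There are three limitations. We characterize $\kappa$ by \eqref{eq:kappa} and bracket it, but we have no closed form, and the plans that approach it come from a separation argument. The constants $C_\eta$ are very large, so EoS-Screen would need retuning for practical use. When a few alternatives carry much of $W$, Corollary~\ref{cor:order} gives only the order of the value. It would be interesting to know whether the supremum in \eqref{eq:kappa} is attained, and whether the game extends to discounted rewards.

\appendix
\section{Proofs of the Results in the Main Text}\label{app}

We follow the order of Sections~\ref{sec:game}--\ref{sec:upper} and then deduce the main result.

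\subsection{Section~\ref{sec:game}: Plans for the screening game}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Since $\E_0\tau<\infty$, we have $\tau<\infty$ almost surely under $\Pp_0$, and $\E_0X_\tau=0$. A change of measure and Jensen's inequality give
\[
\Pp_x(\tau<\infty)=\E_0\,e^{xX_\tau-x^2\tau/2}\ge e^{-x^2t(\tau)/2}.
\]
A Brownian motion with drift $-b$ reaches $-bs$ in mean time $s$. One with drift $x-b$ reaches $-bs$ with probability $e^{-2bs(x-b)_+}$. The strong Markov property gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Fix a plan. Let $\tau_0,\dots,\tau_n$ be the screens it applies when nothing passes. Let $t_j$ be their prices, and let $q_j=1-f(\tau_j,1)\ge e^{-t_j}$. For $u\in(q_j,q_{j-1}]$, let $T(u)$ be the final price when one prize of value $1$ first passes at step $j$ and nothing else ever passes. Then $T(u)\ge t_j\ge-\log u$. So $d(u)=T(u)+\log u$ and $d_n=t_n+\log q_n$ are nonnegative. Since $\int_{q_n}^1(-\log u)\,du=1-q_n+q_n\log q_n$, the loss on the list $(1)$ is
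\begin{equation}\label{eq:excess}
\int_{q_n}^1T(u)\,du+q_n(t_n+1)=1+\xi,\qquad \xi=\int_{q_n}^1d(u)\,du+q_nd_n\ge0 .
\end{equation}

Under $1$-steps, a prize $x=(1+y)/2$ with $y>0$ passes at a total price that is exponential with rate $y$, rounded up to the next step. The limiting loss of Plan One is therefore
\[
F(y)=\frac{1-e^{-\ell y}}{y}+\frac{1+y}{2}\,e^{-\ell y}.
\]
With $g(y)=(1+y/2)e^{-\ell y}$, this can be written as
\begin{equation}\label{eq:F}
1-F(y)=\frac{(y-1)(1-g(y))}{y}.
\end{equation}
The function $\log g$ is concave and vanishes at $0$ and $1$. Hence $g\ge1$ on $[0,1]$, and $g$ decreases on $[1,\infty)$. It follows that $F\le1$. With no prize above $1/2$, the loss is at most $\ell+1/2<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
\emph{Lower bound.} Keep the notation of \eqref{eq:excess}, and consider the list with eighteen $1$'s and one $3$. The regret is at least $2$ if no prize passes, or if the only prize that ever passes is a single $1$. By Lemma~\ref{lem:screen} and independence, these events have total probability at least
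\[
q_n^{18}e^{-9t_n}+18\int_{q_n}^1e^{-(17+9)T(u)}du
=q_n^{27}e^{-9d_n}+18\int_{q_n}^1u^{26}e^{-26d(u)}du\ \ge\ \frac23-468\,\xi .
\]
The last step uses $e^{-x}\ge1-x$. The loss on this list is thus at least $4/3-936\xi$. Averaging with \eqref{eq:excess} gives $1+1/2811$.

\emph{Plan Two with one prize.} The limiting loss is $F(y)+H(y)$, where
\[
H(y)=\frac12\int_0^{a}(1-e^{-ys})\,ds,\qquad a=a\big((1+y)/2\big).
\]
For $y<3/4$ we have $H(y)\le ya^2/4=0.0196\,y$. For $y\ge3/4$ we have $a=0.215$ and $H(1)<0.0108$. The integral is increasing and concave in $y$ and vanishes at $y=0$, so in this range
\[
H(y)\le\min\{0.0108\max(1,y),\ 0.1075\}.
\]
Since $g(0)=g(1)=1$, the remainder formula for linear interpolation and \eqref{eq:F} give $1-F(y)=-g''(y')(y-1)^2/2$ for some $y'\in[0,\max(1,y)]$. The function $-g''(y)=\ell e^{-\ell y}(1-\ell-\ell y/2)$ decreases on $[0,1.3]$. It exceeds $0.1$ at $y=1$ and $0.078$ at $y=1.3$. There are five ranges.
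\begin{itemize}
\item For $y<3/4$, $F+H\le1-0.05(1-y)^2+0.0196y<1.0116$.
\item For $3/4\le y\le1$, $F+H\le1.0108$.
\item For $1\le y\le1.3$, $F+H\le1.0108+0.0108(y-1)-0.039(y-1)^2<1.0116$.
\item For $1.3\le y\le10$, the values $g(1.3)<0.975$ and $g(2)=8/9$ give $(1-g(y))/y>0.011$ on both $[1.3,2]$ and $[2,10]$. So $F+H\le1.0108$.
\item For $y\ge10$, $g(10)<0.11$ gives $1-F>0.8>H$.
\end{itemize}

\emph{Plan Two with several prizes.} We may assume that the largest prize is $x=(1+y)/2>1/2$. The exponential passing prices are almost surely distinct, so we can take the small-step limit by bounded convergence. Set one largest prize aside. Condition on the first passing price $s_0$ among the others, and on the value $z\in(1/2,x]$ that passes then. If there is none, or if $s_0>\ell$, the conditional loss is $F(y)+H(y)$. Otherwise put $a=a(z)\ge a(x)$.

Suppose $s_0\le a$. The price is at most $(a+s_0)/2$. The largest prize is missed with probability at most $e^{-(2x-1)s_0-(2x-2)(a-s_0)}=e^{2a-s_0-2ax}$, and the regret is then at most $x-z$. Maximizing over $x$ bounds the conditional loss by
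\[
\frac{a+s_0}{2}+\frac{e^{2a(1-z)-s_0}}{2ea}.
\]
This is convex in $s_0$ and, for fixed $a$, decreasing in $z$. It suffices to evaluate it at $s_0\in\{0,a\}$ for $(a,z)=(0.28,1/2)$ and $(0.215,7/8)$. The four values are less than $1.010$, $0.94$, $1.011$ and $0.95$.

Suppose $a\le s_0\le\ell$. The conditional loss is $\int_0^{s_0}e^{-ys}ds+H(y)+(x-z)e^{-ys_0}$. Its derivative in $s_0$ is $e^{-ys_0}(1-y(x-z))$, which has constant sign. The value at $s_0=a$ was just bounded, and the value at $s_0=\ell$ is at most $F(y)+H(y)$.
\end{proof}

\subsection{Section~\ref{sec:lower}: From procedures to plans}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\DD$ be a nonempty finite set of positive numbers containing all values in $\CC$, and let $b=\min\DD/2$. We choose, in this order, a large $L$, a small $h=L/m$, a finite alphabet, a small $\epsilon$, and a small $\rho_0$.

\emph{Step 1: a table of paths.} Let $B_i$ be a Brownian motion with drift $\theta_i/W^{1/3}$, and let $d_i=W^{2/3}/\sigma_i^2$. The increments of $B_i$ over intervals of length $d_i$, multiplied by $W^{1/3}/d_i$, have the law of the observations from $i$. Each costs $c_i=W^{1/3}p_id_i$.

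Let row $i$ of a table hold the first $m$ blocks of length $h$ of $B_i$, each recentered to start at $0$. A \emph{table policy} may read the next block of row $i$ at cost $hp_i$. It may \emph{open} a fully read row at no cost, which reveals the drift of that row. Its regret is the largest drift minus the largest opened drift. Its cost never exceeds $L$.

A table policy can imitate the given policy. It reads blocks as needed. If it needs a path beyond time $L$, it opens the row and simulates the rest. At the end it reads and opens the selected row. In units of $W^{1/3}$, its regret is at most the opportunity cost of the given policy, and its cost is larger by at most $h+L\rho$.

\emph{Step 2: a finite alphabet.} Partition $\mathbb R$ into finitely many nondegenerate intervals. The \emph{letter} of a block is the interval that contains its total increment. Modify the law of the planted rows: keep the law of the letters, but give each block, conditionally on its letter, the zero-drift law. The likelihood ratio of a block depends only on its total increment, and the modification replaces it by its conditional expectation given the letter. So a fine partition makes the change arbitrarily small in total variation. The number of planted rows is bounded, and so are the cost and regret. Their expectations therefore change arbitrarily little.

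In the modified experiment a table policy can generate the blocks from their letters. We may thus assume that it reads only letters. It then has finitely many possible histories, so it is a finite mixture of deterministic table policies. (If on some history it requests no further action, we regard it as stopping.) It suffices to convert each deterministic table policy into a mixed plan.

\emph{Step 3: the screens.} Let $\omega$ be a $k\times m$ table of letters generated with zero drift, with rows $\omega_i$. Write $\Pp_x(u)$ for the probability that a row with drift $x$ starts with the word $u$. Call $\omega$ \emph{typical} if
\[
(1-\epsilon)\Pp_0(u)\le\sum_{i:\,\omega_i=u}p_i\le(1+\epsilon)\Pp_0(u)\quad\text{for every word $u$ of length $m$.}
\]
Since $\sum_ip_i^2\le\rho$, Chebyshev's inequality shows that $\omega$ is atypical with probability $O_\epsilon(\rho)$. Implied constants may depend on all choices made before $\epsilon$, and also on $\epsilon$ when so marked. They do not depend on $k$, $(p_i)$ or the policy.

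Consider any moment in a run of the table policy on a typical $\omega$. For $|u|<m$, let $z(u)$ be the total $p$-weight of rows that start with $u$ and whose next letter has been read. For $|u|=m$, let $z(u)$ be the weight of opened rows equal to $u$. Set
\[
s(u)=\frac{z(u)}{(1+\epsilon)\Pp_0(u)}\le1,\qquad \bar s(u)=\max\{s(u'):\ u'\text{ equals or extends }u\}.
\]
These numbers define a screen. If $X$ has letters $u_1,\dots,u_m$, stop at time $nh$ for the first $n\in\{0,\dots,m\}$ with $U>\bar s(u_1\cdots u_n)$. If there is no such $n$, the path is \emph{admitted}, and we apply from time $L$ a linear step of slope $b$ and price $\sqrt L$. The numbers $\bar s(u)$ never decrease during a run, so successive screens are nested.

The $\Pp_0$-probability of admission is at most $\E_0[\tau\wedge L]/L$. Hence the price is at most
\begin{equation}\label{eq:price}
(1+L^{-1/2})\,h\sum_{|u|<m}\Pp_0(u)\bar s(u)\ \le\ 2L .
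\end{equation}
Fix $\dv\in\CC$, and put $a_{ij}=p_i\Pp_{\Delta_j}(\omega_i)/\Pp_0(\omega_i)=O(p_i)$. If $\mathcal O$ is the set of opened rows, then prize $j$ is admitted with probability exactly
\begin{equation}\label{eq:admit}
\sum_{|u|=m}\Pp_{\Delta_j}(u)s(u)=\sum_{i\in\mathcal O}\frac{a_{ij}}{1+\epsilon}.
\end{equation}

\emph{Step 4: the plan.} Draw $\omega$, and stop at once if it is atypical. Otherwise run the table policy on $\omega$. Each time it opens a row, apply the current screen, counting that row as opened. If no new prize passes, tell the policy that the row has drift $0$. If exactly one passes, give its value as the drift. Stop if several pass, or when the policy stops. This is a mixed plan, and it does not depend on $\dv$.

A given prize fails the final linear step with probability at most $e^{-2b^2\sqrt L}$. By \eqref{eq:price}, the effect on the expected price and regret vanishes as $L\to\infty$. We may therefore assume that every admitted prize passes.

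\emph{Step 5: comparing the two laws.} Let $\varphi$ be an injective map from a subset $J$ of the prizes to the rows. Run the table policy on $\omega$, reporting drift $\Delta_j$ for row $\varphi(j)$ and drift $0$ for other rows. Let $\mathcal O$ be the set of rows opened in this run. Call $(\omega,\varphi)$ an \emph{outcome} if $\varphi(J)\subseteq\mathcal O$.

In the planted experiment, the probability that the table is $\omega$ and that $\varphi$ locates exactly the opened prizes is $\Pp_0(\omega)w$, where
\[
w=\frac1K\prod_{j\in J}a_{\varphi(j)j}\sum_{\psi}\ \prod_{j\notin J}a_{\psi(j)j}.
\]
Here $\psi$ ranges over injective maps from the remaining prizes to rows outside $\mathcal O$, and $K=1-O(\rho)$ is the probability that the independent draws $I_j$ are distinct. For typical $\omega$, \eqref{eq:admit} and the independence of the prizes show that the plan produces this outcome with probability $\Pp_0(\omega)w'$, where
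\[
w'=\prod_{j\in J}\frac{a_{\varphi(j)j}}{1+\epsilon}\ \prod_{j\notin J}\Big(1-\sum_{i\in\mathcal O}\frac{a_{ij}}{1+\epsilon}\Big).
\]
Allowing noninjective $\psi$ changes the sum over $\psi$ by $O(\rho)$. Typicality gives $|\sum_ia_{ij}-1|\le\epsilon$. Thus $|w-w'|\le O(\epsilon+\rho)\prod_{j\in J}p_{\varphi(j)}$. For every $\omega$ we also have $w\le O(1)\prod_{j\in J}p_{\varphi(j)}$. Finally, $\sum_\varphi\prod_{j\in J}p_{\varphi(j)}\le2^r$, where $r$ is the length of $\dv$.

Call an outcome \emph{balanced} if $\bar s(u)\le s(u)+\epsilon$ for all $u$ at the end of its run. Fix $\varphi$ and let $\omega$ have the zero-drift law. For a word $u$ with $|u|<m$ and a letter $a$, consider the weight of rows that have been read to start with $ua$, minus $\Pp_0(a)z(u)$. This is a martingale along the run, since the reported drifts carry no information about unread letters. Each row contributes at most once, so its final value $M$ has $\E M^2\le\sum_ip_i^2\le\rho$. Moreover $s(ua)\le s(u)+|M|/\Pp_0(ua)$. So the run is unbalanced with probability $O_\epsilon(\rho)$, uniformly in $\varphi$.

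Summing over $\varphi$, the atypical or unbalanced outcomes have planted probability $O_\epsilon(\rho)$. On the other outcomes the two laws differ by $O(\epsilon+\rho)$ in total. We can therefore couple the plan and the planted experiment so that, except with probability $O(\epsilon)+O_\epsilon(\rho)$, they give the same typical balanced outcome.

On such an outcome the regrets are equal. The table cost is $h\sum_{|u|<m}z(u)$, so by \eqref{eq:price} the price is at most $(1+L^{-1/2})(\text{table cost}+\epsilon L)$. On the exceptional event the price is at most $2L$ and the regret is at most $\max\DD$. Choosing the parameters in the stated order completes the proof.
\end{proof}

\subsection{Section~\ref{sec:upper}: From plans to procedures}

\begin{proof}[Proof of Lemma~\ref{lem:ko}]
Consider the bracket of a best alternative. In round $n$, the largest surviving mean falls by at most the sum of the two absolute errors in the match of a best survivor. By \eqref{eq:stein}, this sum has $L^2$ norm at most $2\sqrt2s_n$. The final comparison loses at most the sum of the absolute errors of the bracket winners, which has $L^2$ norm at most $\sqrt2\sum_js_j$. The total is at most $3\sqrt2\sum_ns_n<\varepsilon$.

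Let $w_i=c_i(\sigma_i^2/\varepsilon^2+1)$ and $w_+=\sum_{i\in A}w_i$. Then $\E\hat w_i=w_i$, and $\E[w_i^2/\hat w_i]\le w_i(1+\E[\sigma_i^2/S_i^2])=3w_i$. Let $u_j$ be the value of $\hat w$ at rank $2^j$. Because the values are sorted, $\sum_j2^ju_j\le2\sum_i\hat w_i$. The set $A_n$ estimated in round $n$ has at most $2^{j-n}$ members from bracket $j$. So $\sum_{A_n}\hat w_i\le2^{1-n}\sum_A\hat w_i$. By Cauchy--Schwarz,
\[
\E\sum_{A_n}w_i\le\Big(\E\sum_{A_n}\hat w_i\Big)^{1/2}\Big(\E\sum_Aw_i^2/\hat w_i\Big)^{1/2}\le\sqrt6\,2^{-n/2}w_+ .
\]
An estimate in round $n$ has expected cost at most $C2^{n/4}w_i$. Summing over $n$ and adding the seeding cost gives $Cw_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Compute $\widehat W=\sum_ic_iS_i^2$ from five observations each, and run $\KO$ on all alternatives with $\varepsilon=\widehat W^{1/3}$. Jensen's inequality gives $\E\widehat W^{1/3}\le W^{1/3}$ and $\E[W/\widehat W]\le\sum_ip_i\E[\sigma_i^2/S_i^2]=2$. Lemma~\ref{lem:ko} then gives the upper bound.

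Now let a policy have finite worst-case total cost $\bar R$. If it left $i$ unsampled with positive probability, then its EOC would be unbounded as $\theta_i\to\infty$ or as $\theta_i\to-\infty$. So $\bar R\ge c_+$. At $\tv=0$, some $i$ has $\E[N_i]/\sigma_i^2\le\bar R/W$. Put $\Delta=\frac12\sqrt{W/\bar R}$. By Pinsker's inequality, changing $\theta_i$ to $\pm\Delta$ changes $\Pp(D=i)$ by at most $1/4$. For one of the two signs the EOC is therefore at least $\Delta/4$. Thus $\bar R\ge\Delta/4$, that is, $\bar R\ge W^{1/3}/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Associate with each nested family the vector of all $-\E_0\tau_v$ and all $\Pp_\Delta(\tau_v=m)$. The vectors of monotone families form a compact set. Indeed, by Helly's selection theorem, a sequence of coordinatewise nondecreasing indicator functions on $\mathbb R^n$ has an almost everywhere convergent subsequence. Apply this to the indicators of $\{\tau_v>n\}$. Pointwise lower limits along a common subsequence define a monotone nested family.

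The convex hull of this set is compact. By separation, it suffices to show that every linear functional with nonnegative coefficients is maximized, over all nested families, by a monotone one. After a change of measure, such a functional has the form
\[
\E_0\sum_v\big[\psi_v(Z(m))\mathbf 1\{\tau_v=m\}-\alpha_v\tau_v\big].
\]
Here $\psi_v(z)$ is a nonnegative combination of the functions $e^{\Delta z}$, so it is nondecreasing.

Encode a family by the sets $B_n=\{v:\tau_v\ge n\}$. Each is closed under taking descendants, and such sets form a lattice under union and intersection. The set $B_{n+1}\subseteq B_n$ is chosen at time $n$. Dynamic programming gives $J_m(z,B)=\sum_{v\in B}\psi_v(z)$ and
\[
J_n(z,B)=\max_{B'\subseteq B}\tilde J_n(z,B'),\qquad \tilde J_n(z,B')=\E_0J_{n+1}(z+Z(1),B')-\sum_{v\in B'}\alpha_v ,
\]
with $B'$ in the lattice.

We now follow the lattice argument of Topkis (1978). The function $J_m$ is supermodular in $(z,B)$. If $J_{n+1}$ is supermodular, then so is $\tilde J_n$. Let $A'$ and $B'$ be maximizers at $(z,A)$ and $(z',B)$, with $z\le z'$. Then
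\begin{align*}
J_n(z',A\cup B)+J_n(z,A\cap B)&\ge\tilde J_n(z',A'\cup B')+\tilde J_n(z,A'\cap B')\\
&\ge J_n(z,A)+J_n(z',B).
\end{align*}
So $J_n$ is supermodular. If $A\subseteq B$, equality holds throughout, and $A'\cup B'$ is a maximizer at $(z',B)$. Hence a largest maximizer exists, and it is nondecreasing in $(z,B)$. If we always choose it, then by induction each $B_n$ is nondecreasing in the path. This optimal family is monotone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Condition on Step~1. Until the last paragraph, all quantities, including $W$ and $c_+$, are those of the rescaled problem. Write $\theta^*=\max_i\theta_i$ and $x_i=\theta_i-\mu$. Let $\mathrm{Rem}$ denote any term bounded by $C'(\rho W+c_+)$. By \eqref{eq:stein}, given $\mu$ the steps of $Z_i$ are independent copies of $hx_i+\sqrt h\,T_\nu$, whatever $\sigma_i$ may be.

\emph{The reference level.} By Lemma~\ref{lem:ko}, Step~2 has expected cost at most $C\eta W+\mathrm{Rem}$. Let $\EE_1$ be the event that the following four statements hold:
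\begin{itemize}
\item $\theta_{i_1}\ge\theta^*-\eta^{-5/2}$;
\item $\theta_{i_0}\ge\max_A\theta_i-\eta$;
\item the estimate of $\theta_{i_0}$ has absolute error at most $\eta$;
\item $A$ contains one of the $\min(r,k)$ best alternatives.
\end{itemize}
Each fails with probability at most $\eta^4$, by Markov's inequality, \eqref{eq:s} and the choice of $r$. On $\EE_1$ we have $\max_A\theta_i\le\mu\le\theta_{i_0}+3\eta$. Hence $\PP=\{i:x_i>0\}$ has at most $r$ members, and all $x_i\le\eta^{-5/2}$. For a slippage configuration, $\PP$ has at most one member.

Now also condition on an outcome of Step~2 in $\EE_1$, and let the search run without aborting. Generate in advance, for every alternative, its walk, its monotone family, its measurement $\hat x_i$ and the uniform variable for its ticket.

\emph{An ideal search.} For each $i\in\PP$, given $\hat x_i$, couple $Z_i$ with a Gaussian walk of drift $\hat x_i$. Do this independently across $i$. The coupling can be chosen to fail with probability at most $\zeta+\sqrt L\,|\hat x_i-x_i|$. The \emph{ideal search} uses these Gaussian walks, ignores the alternatives outside $\PP$, and measures each alternative as soon as it is flagged.

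Given $(\hat x_i)_{i\in\PP}$, let $\dv$ list the values $\Delta_i$ with $i\in\PP$ and $\Delta_i\in\DD$. Then $\dv\in\CC_\eta$. Fix such an $i$ and a branch of the tree. The probability that $i$ is first flagged at a node $u$ of the branch is the length of its ticket interval at $u$. The intervals for the nodes up to $v$ partition $(0,\gamma_v(\hat x_i)]$, and $\gamma_v(\hat x_i)\ge f(\tau_v,\Delta_i)$ by \eqref{eq:mono}. So $i$ is reported by node $v$ with probability exactly $f(\tau_v,\Delta_i)$. Reports persist along a branch and are independent across $i$. Every history therefore has the same probability as in the game with list $\dv$.

Let $v^*$ be the last node of the ideal search. Let $t^*=t(\tau_{v^*})$, and let $G^*$ be its regret in the game. We have shown that
\begin{equation}\label{eq:ideal}
\E[t^*+G^*]\le\lambda .
\end{equation}
Also, $v^*$ is independent of the data of the alternatives outside $\PP$.

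\emph{The real search follows the ideal search.} Let $\EE_2$ be the event that all couplings succeed, that $|\hat x_i-x_i|\le\eta$ for all $i\in\PP$ and all measured $i$, and that every $\KO$ call in Step~3 has opportunity cost less than $\eta$. There are at most $Nr$ such calls. Each measurement is independent of the decision to take it. By \eqref{eq:s}, \eqref{eq:nu} and the choice of $\varepsilon$, the event $\EE_2$ fails with probability at most $4\eta^4$.

On $\EE_2$, a measured alternative outside $\PP$ has $\hat x_i\le\eta$ and gets no ticket. An alternative that contributes to $\dv$ has $x_i\ge\eta$. While it is flagged and unmeasured, each call returns a new member of $\PP$. So the $r$ calls measure it at the node where it is first flagged. The two searches thus make the same reports and both end at $v^*$.

\emph{Opportunity cost on $\EE_2$.} We have $\max_ix_i\le\max\dv+3\eta$, because a best alternative with $x_i>3\eta$ contributes a value $\Delta_i>x_i-3\eta$ to $\dv$. The selected mean is at most $2\eta$ below the mean of any measured alternative. The measured alternatives include $i_0$, for which $x_{i_0}\ge-3\eta$, and every reported $i$, for which $x_i\ge\Delta_i$. Hence
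\begin{equation}\label{eq:reg}
\theta^*-\theta_D\le G^*+8\eta .
\end{equation}

\emph{Sampling cost on $\EE_2$.} Let $\Gamma$ be the cost of Step~3 without aborting. The measurements, and the walks of the members of $\PP$, contribute $\mathrm{Rem}$ in expectation. On $\EE_2$, an alternative $i\notin\PP$ takes $\tau'_{v^*}(Z_i)$ steps. By \eqref{eq:mono}, \eqref{eq:nu} and the independence of $v^*$,
\[
h\,\E[\tau'_{v^*}(Z_i)]\le\E t^*+h+L\zeta\le\E t^*+2\eta .
\]
Each step has expected cost at most $hc_i\sigma_i^2+(\nu+3)c_i$. By Wald's identity these walks contribute at most $(\E t^*+2\eta)W+\mathrm{Rem}$.

Every $\KO$ call acts on a subset of $\mathcal F=\{i:\tau'_v(Z_i)=m\text{ for some }v\}$. For $i\notin\PP$, \eqref{eq:mono} and Markov's inequality give $\Pp(i\in\mathcal F)\le\sum_v(t(\tau_v)+h)/L+\zeta$. By Lemma~\ref{lem:ko}, \eqref{eq:L} and \eqref{eq:nu}, the calls have total expected cost at most $C\eta W+\mathrm{Rem}$. Therefore
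\begin{equation}\label{eq:cost}
\E[\Gamma;\EE_2]\le(\E t^*+C\eta)W+\mathrm{Rem}.
\end{equation}

\emph{Failures and aborts.} Remove the conditioning on Step~2. Let $\EE=\EE_1\cap\EE_2$, so that $\Pp(\EE^c)\le8\eta^4$. With or without an abort, the opportunity cost is at most
\[
Y=\theta^*-\theta_{i_0}+2\max|\hat x_i-x_i|,
\]
where the maximum is over the alternatives measured in the search without aborting. Since $i_1\in A$, Lemma~\ref{lem:ko} and \eqref{eq:s} give $(\E Y^2)^{1/2}\le\eta^{-1/2}+3\eta^3\le4\eta^{-1/2}$.

Step~3 never spends more than $\eta^{-3}$, so its expected spending on $\EE^c$ is at most $8\eta$. By the Cauchy--Schwarz and Markov inequalities, $\E[Y;\EE^c]\le C\eta$ and
\[
\E[Y;\ \EE,\ \Gamma>\eta^{-3}]\le4\eta^{-1/2}\big(\eta^3\E[\Gamma;\EE]\big)^{1/2}\le2\eta\big(1+\E[\Gamma;\EE]\big).
\]
Add these terms to the cost of Step~2, \eqref{eq:reg} and \eqref{eq:cost}, and use \eqref{eq:ideal} with $\lambda\le3$. The expected total cost after Step~1 is at most
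\[
\max\{1,W\}(\lambda+C\eta)+\mathrm{Rem}.
\]

\emph{Original units.} Let $\Xi=\widehat W/W$. In the original units the last bound is at most
\[
W^{1/3}\max\{\Xi^{1/3},\Xi^{-2/3}\}(\lambda+C\eta+C'\rho)+C'c_+ .
\]
The maximum is at most the convex function $\max\{\Xi,1/\Xi\}$. The variable $\Xi$ is a convex combination of variables distributed as $\chi^2_\nu/\nu$. By Jensen's inequality and \eqref{eq:nu}, the maximum has expectation at most $1+\eta$. Adding the cost $(\nu+1)c_+$ of Step~1 completes the proof.
\end{proof}

\subsection{Section~\ref{sec:model}: The minimax value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:two} gives $2^{1/3}(1+1/2811)\le\kappa\le1.0116\cdot2^{1/3}$. This implies the numerical bounds.

For the lower bound, choose $Q$ nearly attaining \eqref{eq:kappa}, and apply Proposition~\ref{prop:lower} to its support with a small tolerance. The worst-case total cost of a policy is at least its average over the planted configurations. Hence $V\ge(\kappa-\eta)W^{1/3}$ whenever $\rho$ is at most some $\rho_0(\eta)$. For larger $\rho$, the bound is trivial if $C_\eta\ge\kappa/\rho_0$.

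For the upper bound, fix $\eta'\in(0,1)$ and consider the convex hull of the loss vectors of all plans on the finite family $\CC_{\eta'}$. It contains a vector with all entries below $\kappa+\eta'$. Otherwise a separating hyperplane would give a distribution $Q$ on $\CC_{\eta'}$ under which every plan has average loss at least $\kappa+\eta'$, contrary to \eqref{eq:kappa}. Let $\pi_\eta$ be EoS-Screen with parameter $\eta'$ and the corresponding mixed plan. Proposition~\ref{prop:upper} gives the claim when $\eta'$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Planting a single prize gives a slippage configuration. Propositions~\ref{prop:one} and~\ref{prop:lower} give the lower bound. Proposition~\ref{prop:upper}, applied to Plan One with small steps, gives the upper bound.

(ii) Apply Proposition~\ref{prop:lower} to the empty list and the list $(\Delta)$, where $\Delta=(4e)^{1/6}$. Let $t$ be the expected price of the mixed plan on the empty list. By Lemma~\ref{lem:screen} and Jensen's inequality, its expected regret on $(\Delta)$ is at least $\Delta e^{-\Delta^2t/2}$. The convex function $t+\Delta e^{-\Delta^2t/2}$ has minimum $3(4e)^{-1/3}$, attained at $t=(4e)^{-1/3}$.

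(iii) The sampling cost of such a policy varies with $\tv$ by at most $c_+$. Its worst-case total cost is therefore at least the left side of (ii) minus $c_+$. Finally, $3(4e)^{-1/3}/1.275>1.06$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adusumilli K (2022) How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841.
\item Chernoff H (1961) Sequential tests for the mean of a normal distribution. \emph{Proc.\ Fourth Berkeley Sympos.} 1:79--91.
\item Chick SE, Frazier P (2012) Sequential sampling with economics of selection procedures. \emph{Management Sci.} 58:550--569.
\item Chick SE, Gans N (2009) Economic analysis of simulation selection problems. \emph{Management Sci.} 55:421--437.
\item Chick SE, Li Z, Hong LJ (2026) Economics of selection in ranking \& selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.
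\item DeGroot MH (1960) Minimax sequential tests of some composite hypotheses. \emph{Ann.\ Math.\ Statist.} 31:1193--1200.
\item Dudewicz EJ, Dalal SR (1975) Allocation of observations in ranking and selection with unequal variances. \emph{Sankhy\=a B} 37:28--78.
\item Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J.\ Mach.\ Learn.\ Res.} 7:1079--1105.
\item Harding MO, Kandasamy K (2025) Balancing performance and costs in best arm identification. arXiv:2505.20583.
\item Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
\item Li Z, Fan W, Hong LJ (2025) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. \emph{Management Sci.}; arXiv:2303.02951.
\item Lu P, Tao C, Zhang X (2021) Variance-dependent best arm identification. arXiv:2106.10417.
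\item Maurice RJ (1957) A minimax procedure for choosing between two populations using sequential sampling. \emph{J.\ Roy.\ Statist.\ Soc.\ B} 19:255--261.
\item Posner EC, Rumsey H (1966) Continuous sequential decision in the presence of a finite number of hypotheses. \emph{IEEE Trans.\ Inform.\ Theory} 12:248--255.
\item Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann.\ Math.\ Statist.} 16:243--258.
\item Topkis DM (1978) Minimizing a submodular function on a lattice. \emph{Oper.\ Res.} 26:305--321.
\item Zhao Y, Stephens C, Szepesv\'ari C, Jun KS (2023) Revisiting simple regret: Fast rates for returning a good arm. arXiv:2210.16913.
\item Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. \emph{Oper.\ Res.} 70:432--453.
\item Zhou R, Tian C (2022) Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245.
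\item Zigangirov KS (1966) On a problem in optimal scanning. \emph{Theory Probab.\ Appl.} 11:294--298.
\end{list}

\end{document}
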